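# Interior-point solutions of the controlled tabular adjustment problem can disclose the original table

Claude

*Autonomous unpublished manuscript*

**Abstract**

Controlled Tabular Adjustment (CTA) replaces a confidential table by a nearest table in which each sensitive cell has moved by at least a secret protection level. In the $\ell_1$ model there may be many nearest tables. The simplex method returns a vertex of the optimal face, while the central path of an interior-point method leads to its analytic center. We ask whether the two are equally safe, and show that they are not.

Consider a two-way integer table with unit weights and at least logarithmically many rows and columns. Suppose that the sensitive cells have known positions and fill at most a fifth of each line, and that their shifts can be absorbed by moving all other cells in known directions toward finite bounds. Suppose also that those other cells are independent and spread over ranges wider than the shifts. Then, with high probability, logarithmically many decimals of the analytic center determine every nonsensitive cell, and hence every sensitive cell that lies on no cycle of sensitive cells. The protection levels are not needed. When the adjustments are of comparable size, we find the largest tolerable worst-case error in the released values up to a constant factor. We also give a family of tables that the center discloses in time polynomial in the size of the entries, although the chance of guessing a sensitive cell from a lexicographic vertex tends to zero.

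**Keywords** Controlled Tabular Adjustment, Interior-Point Methods, Analytic Center, Kernel Functions, Disclosure Risk

**AMS 2010 subject classifications** 90C51, 90C05, 62H17

## 1. Introduction

The subject of this paper is the continuous $\ell_1$ Controlled Tabular Adjustment (CTA) problem. Its data are an integer table $a$, a matrix $A$ of table equations, public bounds $l\le a\le u$, weights $w>0$, and a set $S$ of sensitive cells with signed protection levels $p_i\ne0$. The agency solves

$$\min_x\ \sum_i w_i|x_i|\quad\text{s.t.}\quad Ax=0,\quad l\le a+x\le u,\quad x_i/p_i\ge1\ \ (i\in S),\tag{1}$$

and releases $z=a+x$. The model goes back to [3, 5]. It is a Linear Optimization (LO) problem, and each of its solutions is customarily called a *safe table*.

Lesaja, Oganian, Williams, Iacob and Iqbal [10] designed an Interior-Point Method (IPM) with a new kernel function and applied it to (1). Their Figure 2 shows two safe tables for the same data with unit weights. The simplex table is integral, and the IPM table is full of decimals. Both are optimal, and both respect the protection levels. This suggests a question that, to our knowledge, has not been raised: *what do those decimals reveal about the confidential table?*

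Two lines of earlier work are relevant. The first, and closest, is Castro's analysis of the disclosure risk of CTA [3, 4]. There the attacker estimates the data of (1) and solves the problem again. The risk was found to be high when the attacker has good estimates of the bounds on the deviations, which include the protection levels, and low otherwise. That attack does not use the integrality of $a$.

The second line concerns the reconstruction of discrete data from other kinds of releases. Dinur and Nissim [6] recover a database from many noisy linear statistics, and Mironov [12] showed that low-order bits can defeat the Laplace mechanism. Neither result applies here. CTA releases each cell only once, with a deterministic perturbation that may be much larger than one.

We show that the analytic center of the optimal face can be inverted exactly without the protection levels. Theorem 3.5 treats a sufficiently large and dense block of independent nonsensitive cells that move in known directions toward finite bounds. Suppose that the adjustments are of order $T$, that the remaining distances to the bounds lie between order $T$ and $N$, and that no cell value has probability above $1/M$, where $M\ge8T$. Then, with high probability,

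$$\log_{10}\frac{N^2}{TM}+O(1)$$

decimals suffice to recover the block. This number does not grow when $T$, $M$ and $N$ are scaled together, and the corresponding error bound is optimal up to a constant factor (Proposition 5.5). Corollary 5.3 gives conditions on the data under which all nonsensitive cells of a two-way table are recovered. Under those conditions the center protects no better than blanking the sensitive cells and publishing everything else. A vertex can behave quite differently (Proposition 5.4).

The paper is organized as follows. Section 2 defines the central table and verifies that the IPM of [10], with its default step size and a suitable range of parameters, converges to it. Section 3 gives two properties of central tables, the reconstruction algorithm and the main theorem. The algorithm is analyzed in Section 4. Two-way tables are treated in Section 5, and Section 6 contains concluding remarks.

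## 2. Barrier-based IPMs for the CTA model

### 2.1. The central table

Put $p_i=0$ for $i\notin S$, and $p_i^\pm=\max\{\pm p_i,0\}$. The standard LO form of (1) is

$$\begin{aligned}\min\ &w^T(x^++x^-)\\ \text{s.t.}\ &A(x^+-x^-)=0,\quad p^+\le x^+\le u-a,\quad p^-\le x^-\le a-l.\end{aligned}\tag{2}$$

The variable $x_i^-$ is omitted if $p_i>0$, and $x_i^+$ is omitted if $p_i<0$. Infinite bounds are omitted as well. Let $\xi\in\mathbf R^n$ be the vector of slacks of the remaining inequalities. In these variables (2) is an LO problem in standard form. If it is feasible, its optimal face is a polytope, because $w>0$.

**Definition 2.1**
Let $\Phi(\xi)=\sum\log\xi_k$, where the sum runs over the slacks that are positive somewhere on the optimal face. The maximizer $\xi^c$ of $\Phi$ on this face is the *analytic center*. The corresponding table $z=a+x^+-x^-$ is the *central table*.

If (2) and its dual are strictly feasible, the central path $(\xi(\mu),s(\mu))$ exists, and $\xi(\mu)\to\xi^c$ as $\mu\to0$ [11, 13].

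### 2.2. The limit of the iterates

Operations on vectors are componentwise, and $e$ is the vector of ones. The IPM of [10] uses

$$v=\sqrt{\xi s/\mu},\qquad \Psi(v)=\sum_k\psi(v_k),\qquad \psi(t)=\tfrac12(t^2-1)+2\ln(1+1/t)-2\ln2 .$$

It starts with $\Psi(v)\le\tau$. An outer iteration multiplies $\mu$ by $1-\theta$, and inner iterations follow until $\Psi(v)\le\tau$ again.

In the LO version, the primal displacements lie in a subspace $L$ and the dual ones in $L^\perp$. The scaled directions $d_\xi=v\Delta\xi/\xi$ and $d_s=v\Delta s/s$ are the orthogonal projections of $-\nabla\Psi(v)$ on $U=(v/\xi)L$ and on $U^\perp$. The default step size is

$$\alpha=\frac1{1+4(1+2\Gamma)^2},\qquad\Gamma=\|\nabla\Psi(v)\|.\tag{3}$$

By [1] and [10, Section 4], the iterates stay strictly feasible, every inner loop is finite, and $\Psi(v)$ stays bounded. Moreover, $\psi(t)\ge(t-1)^2/2$ and $1/v_k\le1+\Gamma$ [10, Corollary 3.7 and (28)].

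Gonzaga and Tapia [8] proved that the Mizuno–Todd–Ye algorithm converges to the analytic center. The following lemma of the same kind serves only to connect our results with [10].

**Lemma 2.2**
Suppose that (2) and its dual are strictly feasible, $0<\theta\le0.9$ and $1\le\tau\le n$. If the IPM is run indefinitely with step size (3), then $\xi\to\xi^c$.

*Proof*
Put $f(t)=2/(1+t)$, $\bar v=\|v\|/\sqrt n$ and $\rho=\|v^2/\bar v^2-e\|$. Updates of $\mu$ do not change $\rho$. An inner iteration gives

$$v_+^2=(1-\alpha)v^2+\alpha f(v)+\alpha^2d_\xi d_s,\qquad d_\xi^Td_s=0.\tag{4}$$

After an update of $\mu$ we have $\bar v\le(1+\sqrt2)\sqrt{10}<8$, and (4) preserves $\bar v\le8$. The function $y\mapsto(1-\alpha)y+\alpha f(\sqrt y)$ is convex, and its derivative lies in $[0,1-\alpha]$ for $\sqrt y\ge1/(1+\Gamma)$. Since $\bar v^2\rho$ is the distance from $v^2$ to the line $\mathbf Re$, it follows that

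$$\bar v_+^2\rho_+\le(1-\alpha)\bar v^2\rho+\alpha^2\|d_\xi d_s\|,\qquad \bar v_+^2\ge(1-\alpha)\bar v^2+\alpha f(\bar v).\tag{5}$$

Write $-\nabla\Psi(v)=(f(\bar v)/\bar v^2-1)v+h$, where $h=(f(v)-f(\bar v)v^2/\bar v^2)/v$. From $|f(v_k)-f(\bar v)|\le f(\bar v)\bar v\,|v_k^2/\bar v^2-1|$ we get $\|h\|\le9(1+\Gamma)f(\bar v)\rho$.

Let $(\xi^*,s^*)$ be a strictly complementary solution, with supports $I$ and $J$. The vector $v$ stays in a compact subset of the open orthant, and $\xi^Ts^*+s^T\xi^*=\xi^Ts$. Hence $\xi_J$ and $s_I$ are $O(\mu)$, while $\xi_I$ and $s_J$ are bounded away from zero. Since $\xi_J$ is the $J$-part of $\xi-\xi^*\in L$, it is also the $J$-part of a vector in $L$ of norm $O(\mu)$. Thus $(0_I,v_J)$ is within $O(\mu)$ of $U$. Likewise, $(v_I,0_J)$ is within $O(\mu)$ of $U^\perp$.

Therefore $(d_\xi)_I$ and $(d_s)_J$ agree, up to $O(\mu)$, with the corresponding parts of the two projections of $h$. So $\|d_\xi d_s\|\le\Gamma\|h\|+O(\mu)$. As $\alpha\Gamma(1+\Gamma)\le1/16$,

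$$\alpha\|d_\xi d_s\|\le\tfrac9{16}f(\bar v)\rho+O(\mu).$$

By (5) and compactness, $\rho_+\le(1-c_0)\rho+O(\mu)$ for a constant $c_0>0$. There are infinitely many inner iterations and $\mu\to0$, so $\rho\to0$.

Finally, put $\bar\mu=\mu\bar v^2$, $\nu=v/\bar v$ and $\chi=\xi/\xi(\bar\mu)$. The identity $(\xi-\xi(\bar\mu))^T(s-s(\bar\mu))=0$ reads $\sum_k(\chi_k-\nu_k)^2/\chi_k=\|\nu-e\|^2$. Since $\nu\to e$, we obtain $\chi\to e$. □

## 3. Central tables and their properties

### 3.1. Blocks and regular tables

A *line* is a row or a column. An array is *additive* if its entry in position $(j,k)$ has the form $f_j+g_k$. The distance between two arrays is measured in the maximum norm.

**Definition 3.1**
A *block* is a set $G$ of nonsensitive cells, placed in distinct positions of an $r\times c$ grid, such that

- (i) $G$ fills at least four fifths of every line of the grid;
- (ii) every array supported on $G$ with zero line sums lies in the kernel of $A$.

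Each $i\in G$ carries a direction $\sigma_i=\pm1$. Its bound in that direction is denoted by $b_i$ and must be finite. Thus $b_i=u_i$ if $\sigma_i=1$, and $b_i=l_i$ if $\sigma_i=-1$.

For a two-way table with fixed line totals, (ii) is automatic.

**Definition 3.2**
Fix $1\le T\le N$ and $\kappa\ge1$, and put $t_0=T/\kappa$. A table $a$ is *regular* if (2) is feasible and its central table satisfies

$$t_i:=\sigma_i(z_i-a_i)\in[t_0,T],\qquad y_i:=\sigma_i(b_i-z_i)\in[t_0,N]\qquad(i\in G).\tag{6}$$

For a regular table we write $x=z-a$ and

$$\lambda_i=\frac1{z_i-a_i}+\frac1{z_i-b_i}=\sigma_i\Big(\frac1{t_i}-\frac1{y_i}\Big),\qquad\text{so that}\quad|\lambda_i|\le\frac1{t_0}.\tag{7}$$

By optimality, one of $x_i^+,x_i^-$ equals $t_i$ and the other is zero. When only the nonzero variable moves, cell $i$ contributes $\log t_i+\log y_i$ and a constant to $\Phi$. The derivative of this contribution with respect to $x_i$ is $\lambda_i$.

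**Lemma 3.3**
If $a$ is regular, then $\lambda$ is additive on $G$.

*Proof*
Let $d$ be supported on $G$ and have zero line sums. By (6), small moves of $x$ along $d$ and $-d$ are feasible. The objective is linear along these moves, so they stay in the optimal face. Hence $\lambda^Td=0$. The arrays on $G$ that are orthogonal to all such $d$ are exactly the additive ones. □

**Lemma 3.4**
Let $a$ and $\tilde a$ be regular tables that agree outside $G$, with the same $A,l,u,w,p$. Let $\Delta$ denote the change of a quantity from $a$ to $\tilde a$. Then

$$\sum_{i\in G}\Delta\lambda_i\,\Delta x_i\ge0,\tag{8}$$

$$\Delta\lambda_i=-\omega_i\Delta x_i-\frac{\Delta a_i}{y_i\tilde y_i},\qquad\omega_i:=\frac1{t_i\tilde t_i}+\frac1{y_i\tilde y_i}\le\frac2{t_0^2}.\tag{9}$$

*Proof*
Formula (9) follows from (7) and $\Delta z=\Delta a+\Delta x$.

For (8), join the two centers by a segment in the variables $(x^+,x^-)$. The two problems differ only in the upper bounds on the variables of $G$. By (6), the part of the segment near either center is feasible for the problem of that center. The objective is therefore constant on the segment, and both parts consist of optimal points.

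Consequently, a slack of a cell outside $G$ is positive at one center if and only if it is positive at the other. The two functions $\Phi$ thus have the same terms $\log\xi_k$ outside $G$. At each center, the derivative of its own $\Phi$ toward the other center is nonpositive. Adding the two inequalities gives

$$\sum_{i\in G}\Delta\lambda_i\Delta x_i+\sum_k\Big(\frac1{\tilde\xi_k}-\frac1{\xi_k}\Big)(\tilde\xi_k-\xi_k)\ge0,$$

where $k$ runs over those common terms. The second sum is nonpositive. □

### 3.2. The reconstruction algorithm

Fix $q,\epsilon\in(0,1)$ and $M$ with $4T/q\le M\le N$. Put

$$\delta=\frac{qTM}{8000\,\kappa^4N^2},\qquad\eta=\frac{3\delta}{t_0^2},\qquad R=5000\,\kappa^3N^2,\qquad K=\left\lceil\frac{\log\big((r+c)^2R^2/\epsilon\big)}{\log(1/q)}\right\rceil.\tag{10}$$

The attacker knows $G$, $\sigma$, $b$ and these parameters, and sees a table $\hat z$ within $\delta$ of $z$. Under the assumptions of Lemma 2.2, such a table is obtained by running the IPM to sufficient accuracy and printing $\lceil\log_{10}(1/\delta)\rceil$ decimals. The attacker does not use $p$, $w$ or the distribution of $a$.

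An integer $a_i'$ is *admissible* for cell $i$ if $\sigma_i(\hat z_i-a_i')\in[t_0-\delta,T+\delta]$. Admissible values on a set $H\subseteq G$ *pass the test* if the array

$$\hat\lambda_i(a_i')=\frac1{\hat z_i-a_i'}+\frac1{\hat z_i-b_i}\qquad(i\in H)$$

is within $\eta$ of an additive array. This is a system of difference constraints, so a shortest path computation decides it.

A *strip* $(E,E')$ of length $m$ consists of two subsets of $G$ that occupy the same $m$ positions in two distinct parallel lines. The algorithm guesses a few cells and extends the guess along strips.

> **Input:** the block $G,\sigma,b$; the table $\hat z$; the parameters $T,\kappa,\delta,K$.
>
> **Schedule.** Choose a set $W_0$ of $2K$ cells of $G$ in the first row, and set $W:=W_0$.
> While there is a strip $(E,E')$ of length at least $K$ with $E'\subseteq W$ and $E\not\subseteq W$, append one to a list and set $W:=W\cup E$.
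> All choices follow a fixed rule that depends only on $G$.
>
> **Search.** For each choice of admissible values on $W_0$:
>
> 1. Go through the list. For each $(E,E')$, find all values on $E$ that pass the test together with the current values on $E'$. If there is exactly one solution, assign it. Otherwise go to the next choice on $W_0$.
> 2. If the resulting values pass the test on $G$, return them and stop.

Figure 1. The reconstruction algorithm

We refer to the procedure in Figure 1 as the Algorithm. Our random model is a discrete version of the bounded-density model of smoothed analysis [2].

**Theorem 3.5**
Let $G$ be a block with $\min\{r,c\}\ge40K$. Let the cells $a_i$, $i\in G$, be independent integer random variables that take no value with probability above $1/M$, and let all other data be fixed. Then, outside an event of probability at most $\epsilon$, the following holds. If $a$ is regular, the Algorithm returns $(a_i)_{i\in G}$ for every $\hat z$ within $\delta$ of the central table. It uses at most $(2T)^{2K+2}(r+c)^{O(1)}$ arithmetic operations.

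## 4. Analysis of the algorithm

The proof of Theorem 3.5 has three parts.

- A wrong integer can pass the test only if the true adjustment lies in a sparse set (Steps 1 and 2).
- Although the adjustments are dependent, many of them are unlikely to lie in sparse sets simultaneously (Steps 3 and 4).
- It follows that the true values are found and that no others are accepted (Steps 5 to 7).

From (10) we have $T^2/(2000\kappa^4N^2)\le\delta\le1/(8000\kappa^4)$. This gives

$$\delta\le\frac{t_0}{8000},\qquad20\eta\le\frac1{2T^2},\qquad4\eta\le\frac1{t_0},\qquad1+\frac6{t_0\eta}\le R.\tag{11}$$

We put $\ell=t_0^2/(24N^2)$. We also use the standard fact that a ball of radius $\varrho$ in a $d$-dimensional normed space is covered by at most $(1+2\varrho/\varrho')^d$ balls of radius $\varrho'$. Every event below includes the requirement that $a$ is regular.

**Step 1:** *Remove the dependence on $\hat z$.*

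Let $\phi_k(t)=\frac1{t+k}-\frac1t=-\frac k{t(t+k)}$. A *rival* on $H\subseteq G$ is a vector $k\in\mathbf Z^H$ with $|k_i|\le T$ and $t_i+k_i\ge t_0/2$ such that the array

$$\zeta_i=\sigma_i\phi_{k_i}(t_i)$$

is within $2\eta$ of an additive array. A restriction of a rival is a rival. Cell $i$ is *right* if $k_i=0$, and *wrong* otherwise. By (11),

$$\zeta_i=0\ \text{ for right cells},\qquad20\eta\le|\zeta_i|\le2/t_0\ \text{ for wrong cells}.\tag{12}$$

For admissible $a_i'$, replacing $\hat z$ by $z$ changes $\hat\lambda_i(a_i')$ by at most $2\delta/(0.99t_0)^2\le\eta$. The result of this replacement is $\lambda_i+\sigma_i\phi_{k_i}(t_i)$, where $k_i=\sigma_i(a_i-a_i')$. By Lemma 3.3, the true values therefore pass every test. Moreover, any values that pass on $H$ define a rival on $H$.

**Step 2:** *Bound the set of adjustments at which a cell can be wrong.*

For $\gamma\in\mathbf R$, let $B(\gamma)$ be the set of $t\in[t_0,T]$ for which some integer $k$ satisfies

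$$0<|k|\le T,\qquad t+k\ge t_0/2,\qquad|\phi_k(t)-\gamma|\le5\eta .$$

We claim that $B(\gamma)$ is covered by at most $qM/2$ intervals of length $\ell$.

If $B(\gamma)$ is nonempty, then $|\gamma|\ge15\eta$. So $\phi_k(t)/\gamma\in[\frac23,\frac43]$ for every such pair $(t,k)$. This fixes the sign of $k$ and gives $|k|\le\frac83|\gamma|T^2$. For fixed $k$ the function $\phi_k$ is monotone, so the relevant $t$ form an interval. On this interval

$$|\phi_k'(t)|=|\phi_k(t)|\Big(\frac1t+\frac1{t+k}\Big)\ge\frac{|\gamma|}T,$$

so its length is at most $10\eta T/|\gamma|$. Hence $B(\gamma)$ is a union of at most $T$ intervals of total length at most $\frac{80}3\eta T^3=80\delta\kappa^2T$. The number of intervals of length $\ell$ needed is at most

$$T+\frac{1920\,\delta\kappa^4N^2}T\le\frac{qM}4+0.24\,qM\le\frac{qM}2 .$$

**Step 3:** *Bound the probability that many adjustments lie in such sets.*

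Fix $E\subseteq G$ with $|E|=m$, and fix numbers $\gamma_i$ for $i\in E$. We show that

$$\Pr\big(t_i\in B(\gamma_i)\text{ for all }i\in E\big)\le\begin{cases}R^{\,r+c}(2q/3)^m&\text{for every }E,\\ R\,(2q/3)^m&\text{if some }(E,E')\text{ is a strip.}\end{cases}\tag{13}$$

Condition on the cells outside $E$. We give each table in the event a code with two parts. The first part lists, for each $i\in E$, a covering interval from Step 2 that contains $t_i$. It has at most $(qM/2)^m$ values. Two tables with the same first part satisfy $\|\Delta x_E\|_2\le\ell\sqrt m$. The second part is chosen so that two tables with the same code also satisfy

$$\|\Delta\lambda_E\|_2\le4\ell\sqrt m/t_0^2.\tag{14}$$

For general $E$, cover the additive arrays on $G$ of maximum norm at most $1/t_0$ by balls of radius $\ell/t_0^2$. At most $(1+48\kappa N^2)^{r+c}\le R^{r+c}$ balls are needed. The second part names a ball that contains $\lambda$, and (14) follows.

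For a strip, Lemma 3.3 shows that $\lambda_E-\lambda_{E'}$ is a constant vector, with its value in $[-2/t_0,2/t_0]$. Cover this range by at most $1+96\kappa N^2\le R$ intervals of length $\ell/t_0^2$. The second part names an interval that contains the constant. For two tables with the same code, write $\|\Delta\lambda_{E'}\|_2=X\ell\sqrt m/t_0^2$. Then

$$\|\Delta\lambda_E\|_2\le(X+1)\ell\sqrt m/t_0^2 .$$

Since $\Delta a=0$ outside $E$, (8) and (9) give

$$\frac{t_0^2}2\|\Delta\lambda_{E'}\|_2^2\le\sum_{i\in G\setminus E}\frac{(\Delta\lambda_i)^2}{\omega_i}\le\sum_{i\in E}\Delta\lambda_i\Delta x_i\le\|\Delta\lambda_E\|_2\,\ell\sqrt m .$$

Thus $X^2\le2(X+1)$. So $X<3$, and (14) holds again.

In both cases, (9) and (14) yield

$$\|\Delta a_E\|_2\le N^2\Big(\|\Delta\lambda_E\|_2+\frac2{t_0^2}\|\Delta x_E\|_2\Big)\le\frac{6N^2\ell\sqrt m}{t_0^2}=\frac{\sqrt m}4 .$$

The vector $\Delta a_E$ is integral, so $\|\Delta a_E\|_1\le\|\Delta a_E\|_2^2\le m/16$. The number of such vectors is at most

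$$32^{m/16}\Big(\sum_{j\in\mathbf Z}32^{-|j|}\Big)^m=\Big(2^{5/16}\cdot\frac{33}{31}\Big)^m\le\Big(\frac43\Big)^m .$$

Each code therefore belongs to at most $(4/3)^m$ tables, and each table has conditional probability at most $M^{-m}$. Multiplying by the number of codes proves (13).

**Step 4:** *Bound the probability that a strip admits an error.*

Call a strip $(E,E')$ *deceptive* if some rival on $E\cup E'$ is right on all of $E'$ and wrong somewhere on $E$.

For such a rival, all $\zeta_i$ with $i\in E$ are within $4\eta$ of one number $\gamma$. One of them has modulus at least $20\eta$, so none is zero, and all cells of $E$ are wrong. Also $|\gamma|\le3/t_0$. Round $\gamma$ toward zero to a multiple of $\eta$. By (11) there are at most $R$ possible results, and after rounding $t_i\in B(\sigma_i\gamma)$ for all $i\in E$. Hence (13) gives, for a fixed strip of length $m$,

$$\Pr(\text{the strip is deceptive})\le R^2(2q/3)^m.\tag{15}$$

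**Step 5:** *Show that the true values are found.*

We first check that the schedule ends with $W=G$. Consider the final set $W$. The $2K$ columns of $W_0$ contain at most $2Kr/5$ positions outside $G$. So at least $3r/5$ rows have at least $K$ cells of $G$ in these columns. Strips with the first row show that all those cells are in $W$.

Fix a column of $W_0$. It has at least $2r/5$ cells in $W$, including its cell in the first row. Every other column has cells of $G$ in at least $r/5\ge K$ of the corresponding rows. Therefore all cells of $G$ in the first row are in $W$.

Any two rows share at least $3c/5$ positions of $G$. So, if a column meets the first row in $G$, all its cells of $G$ are in $W$. Finally, every row has a cell of $G$ in such a column, and any two columns share at least $3r/5$ positions. Thus $W=G$.

The list depends only on $G$ and contains at most $rc$ strips. By (15), the probability that one of them is deceptive is at most $rcR^2q^K$. If none is, the true choice on $W_0$ extends uniquely to the true values on $G$, and these pass the final test.

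**Step 6:** *Show that no other values pass the test on $G$.*

Suppose first that a rival on $G$ has more than $rc/20$ wrong cells. Its array $\zeta$ is within $2\eta$ of an additive array of norm at most $3/t_0$. By (11), it is therefore within $3\eta$ of a member $\gamma$ of a fixed family of at most $R^{r+c}$ arrays. By (12), the set of wrong cells is $E=\{i:|\gamma_i|>3\eta\}$, so it is determined by $\gamma$. Also $t_i\in B(\sigma_i\gamma_i)$ on $E$. By (13), this case has probability at most

$$R^{2(r+c)}q^{rc/20}\le\big(R^4q^{2K}\big)^{\max\{r,c\}}\le R^2q^K,$$

where we used $\min\{r,c\}\ge40K$ and $R^2q^K\le1$.

For the remaining rivals, consider two fixed families of strips. The first consists of the strips obtained from all common positions of two rows by deleting at most $c/20$ columns. It has at most $r^2(20\mathrm e)^{c/20}\le r^2\mathrm e^{c/5}$ members, each of length at least $c/2$. The second consists of the strips formed by all common positions of two columns. Since $\mathrm e^{1/5}\sqrt{2/3}<1$, (15) shows that some strip in these families is deceptive with probability at most $(r^2+c^2)R^2q^K$.

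Assume that none is deceptive, and take a rival with at most $rc/20$ wrong cells. Some row has at most $c/20$ wrong cells. Let $J$ be the set of columns in which this row has a right cell, so that $|J|\ge3c/4$. The first family shows that all cells of $G$ in the columns $J$ are right. Every row has a cell of $G$ in one of these columns. The second family then shows that all cells of $G$ are right.

**Step 7:** *Add the probabilities and count the operations.*

The events excluded in Steps 5 and 6 do not depend on $\hat z$. Their total probability is at most

$$(rc+1+r^2+c^2)R^2q^K\le(r+c)^2R^2q^K\le\epsilon .$$

The schedule is found by inspecting pairs of parallel lines. Each cell has at most $2T$ admissible values, so there are at most $(2T)^{2K}$ choices on $W_0$.

Distinct admissible values of a cell give values of $\hat\lambda_i$ that differ by at least $1/(2T^2)>8\eta$. Once $E'$ and one cell of $E$ are assigned, the test confines every other $\hat\lambda_i$ on $E$ to an interval of length $8\eta$. This leaves at most one value for each cell. A strip is therefore processed in $(2T)^2(r+c)^{O(1)}$ operations. This completes the proof of Theorem 3.5. □

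## 5. Results for two-way tables

In this section $a$ is an $r\times c$ table, and $Ax=0$ means that $x$ has zero line sums. All weights equal one, as in the example of [10]. The protection levels and the finite bounds are integers, and $a+p$ satisfies the bounds. Sensitive cells fill at most a fifth of every line, and $G$ is the set of all other cells.

### 5.1. Disclosure by the central table

Let $\pi_j=\sum_kp_{jk}$ be the net shift of row $j$. We call $p$ *absorbable* if some array $x^0$ with zero line sums equals $p$ on $S$ and satisfies $x^0_{jk}\pi_j<0$ on $G$. In that case we put $\sigma_{jk}=-\operatorname{sign}\pi_j$.

**Lemma 5.1**
Let $p$ be absorbable, with $|\pi_j|\le P$ for all $j$. Suppose that $P<\sigma_i(b_i-a_i)\le N$ for all $i\in G$. Then $a$ is regular with $T=P$ and $\kappa=4rcP$.

*Proof*
For a feasible $x$, the positive and negative parts of row $j$ have equal sums. So the row costs at least $2\max\{\sum_kp^+_{jk},\sum_kp^-_{jk}\}$. The array $x^0$ is feasible and attains this bound in every row. Hence every optimal solution attains it in every row. In such a solution, the cells of $G$ in row $j$ move only in their directions $\sigma_{jk}$, and by at most $|\pi_j|$ in total. This gives $t_i\le P$ and $y_i\le N$.

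The slacks $t_i$ and $y_i$ are positive at $x^0$. Each is therefore positive at some vertex $\xi$ of the optimal face. By total unimodularity, it is at least one there. Optimality of the center gives $\sum_k\xi_k/\xi^c_k\le n\le4rc$, where the sum runs over the terms of $\Phi$. Thus $t_i,y_i\ge1/(4rc)=T/\kappa$ at the center. □

**Remark 5.2**
Suppose that all protection is upward, as in [10], so that all $\sigma_i=-1$. Then $p$ is absorbable if every line contains a sensitive cell and every set of at most a fifth of the rows, or of the columns, carries less than half of $\Sigma=\sum p_{jk}$.

To see this, recall the supply–demand theorem [7]. A nonnegative array on $G$ with prescribed nonnegative row and column sums, both of total $\Sigma$, exists if and only if, for every rectangle $I\times J\subseteq S$, the sums prescribed for $I$ and $J$ add up to at most $\Sigma$. A nonempty such rectangle has $|I|\le r/5$ and $|J|\le c/5$, so the line sums of $p$ satisfy its inequality strictly. We may therefore reserve a small positive amount in every cell of $G$ before applying the theorem. The resulting positive array is $-x^0$ on $G$.

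**Corollary 5.3**
Let $p$ be absorbable, with $|\pi_j|\le P$. Let the cells of $G$ be independent integers that satisfy $P<\sigma_i(b_i-a_i)\le N$ and take no value with probability above $1/M$, where $M\ge8P$. Assume that

$$\min\{r,c\}\ge C\,\frac{\log(rcN/\epsilon)}{\log(M/(4P))},$$

where $C$ is a sufficiently large absolute constant. Suppose that the attacker knows $S$, $\sigma$, the bounds, the line totals, and $P,M,N$.

Then, with probability at least $1-\epsilon$, the first $O(\log(rcN))$ decimals of the central table determine every nonsensitive cell. They also determine every sensitive cell that lies on no cycle of $S$, viewed as a bipartite graph on the rows and columns. If $M\ge8P^{1+\nu}$ for a fixed $\nu\in(0,1]$, the running time is polynomial in $rcN/\epsilon$.

*Proof*
Apply Lemma 5.1 and Theorem 3.5 with $q=4P/M$. Then $1/\delta=2000(4rc)^4P^2N^2$, and the hypothesis gives $\min\{r,c\}\ge40K$.

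Once the cells of $G$ are known, so are the line sums over $S$. A sensitive cell on no cycle is a bridge of $S$. Up to sign, its value is the total of these row sums minus the total of these column sums on one side of the bridge (see [9]).

If $M\ge8P^{1+\nu}$, then $1/q\ge(2P)^\nu$. Hence $(2P)^{K-1}\le((r+c)^2R^2/\epsilon)^{1/\nu}$, which gives the last assertion. □

### 5.2. Comparison with a vertex solution

For the rest of this section, all protection is upward and the bounds are $0$ and $\infty$. Let $p$ be absorbable with $\pi_j\le P$, and let all cells exceed $P$. By the proof of Lemma 5.1, the optimal $x$ are the arrays with zero line sums that equal $p$ on $S$ and are nonpositive on $G$. This polytope is integral and does not depend on $a$. Let $X(p)$ be a vertex chosen by a rule that depends only on $p$, for example the lexicographically smallest one.

**Proposition 5.4**
Let $p$ be random and always satisfy these conditions. Let the cells of $a$ be independent of each other and of $p$, each uniform on $M$ consecutive integers above $P$. Then any procedure that sees $z=a+X(p)$ guesses a given sensitive cell $a_i$ with probability at most

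$$\max_k\Pr(p_i=k)+2rP/M .$$

*Proof*
Guessing $a_i$ is equivalent to guessing $p_i=z_i-a_i$. An integer shift by $d$ changes the law of a cell by at most $|d|/M$ in total variation. Since $\|X(p)\|_1=2\sum p_{jk}\le2rP$, the laws of $(p,z)$ and $(p,a)$ are within $2rP/M$ of each other. In the second pair, the table is independent of $p$. □

For example, take $r=c=680$ and let $S$ be the diagonal. For even $P$, put $N=P^2$. Let the levels be independent uniform integers in $(P/2,P]$, and the cells independent uniform integers in $(N/2,N]$. Remark 5.2 applies. With $\epsilon=1/N$, the parameters in the proof of Corollary 5.3 give $K\le17$ for large $P$, so $r\ge40K$.

The central table then discloses the *entire* original table in time $N^{O(1)}$, with probability at least $1-1/N$. The vertex table has the same objective value and satisfies the same constraints. Yet a given sensitive cell can be guessed from it only with probability $O(N^{-1/2})$.

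### 5.3. Sharpness of the error bound

**Proposition 5.5**
Let $r=c\ge5$, and let $S$ be the diagonal. Let $h$ be an integer with $100\le h\le N/3000$, and let $M\le N/2$. Suppose that the cells of $G$ lie in $[N-M,N]$, the diagonal cells are at least $r-1$, and all protection levels equal $(r-1)h$.

Form a second instance by adding $1$ to each cell of $G$, subtracting $r-1$ from each diagonal cell, and using the levels $(r-1)(h+1)$. Then both tables are regular with $T=2h$ and $\kappa=4$, and their central tables are within $1000\,TM/N^2$ of each other.

*Proof*
All norms in this proof are maximum norms. Let $V$ be the space of arrays on $G$ with zero line sums, and let $\Pi$ be the orthogonal projector on $V$. We first show that

$$\|\Pi F\|\le5(\max F-\min F).\tag{16}$$

As $\Pi$ annihilates constants, we may assume that $F$ has mean zero, so that $\|F\|\le\max F-\min F$. Let $F_{j\cdot}$ and $F_{\cdot j}$ be its line sums, and solve

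$$(r-1)f_j-g_j=F_{j\cdot},\qquad(r-1)g_j-f_j=F_{\cdot j}.$$

Then $\sum f_j=\sum g_j=0$, so the array $f_j+g_k$ on $G$ has the same line sums as $F$. It therefore equals $F-\Pi F$. Since $|f_j|,|g_j|\le\frac{r-1}{r-2}\|F\|\le2\|F\|$, (16) follows.

For $k=0,1$, consider the map

$$\mathcal F_k(d)=\Pi\Big(d+\frac{h^2}{h+k+d}-\frac{h^2}{a-h-d}\Big)\qquad\text{on }\{d\in V:\|d\|\le h/100\}.$$

On this ball, $h+k+d\in[0.99h,1.02h]$ and $a-h-d\ge0.49N$. Each entry of the argument of $\Pi$ thus has derivative at most $0.04$ in modulus. By (16), the map $\mathcal F_k$ is $\frac12$-Lipschitz, and

$$\|\mathcal F_k(0)\|\le21h^2M/N^2\le h/200 .$$

So it has a fixed point $d_k$ in the ball, with $\|d_k\|\le42h^2M/N^2$.

Number the two instances $k=0,1$. In instance $k$, the decreases $t=h+k+d_k$ are feasible and attain the lower bound $2\sum_jp_{jj}$ on the objective. They leave the values $y=a-h-d_k>0$ on $G$. The fixed point equation says that $1/t-1/y$ is additive, so this solution is the analytic center. Regularity follows from the ranges of $t$ and $y$.

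The two central tables agree on the diagonal and differ by $d_1-d_0$ on $G$. Using (16) once more,

$$\|d_1-d_0\|\le2\|\mathcal F_1(d_0)-\mathcal F_0(d_0)\|=2h^2\Big\|\Pi\frac1{(h+d_0)(h+1+d_0)}\Big\|\le\frac{40h^2\|d_0\|}{(0.99h)^3}\le\frac{2000\,hM}{N^2}.$$

Since $T=2h$, this is the stated bound. □

Now let the cells of $G$ in the first instance be independent and uniform on $M\ge8T$ consecutive integers. For large $r$, both instances satisfy the hypotheses of Theorem 3.5 with $q=1/2$ and the same public parameters. If errors of size $1000\,TM/N^2$ are allowed, the same $\hat z$ can be released for both, although the original tables differ in every cell. Any procedure then fails with probability at least $1/2$ on one of the two. Hence, for $\kappa=4$ and these ranges of $T$ and $M$, the largest tolerable worst-case error is $\Theta(TM/N^2)$.

## 6. Concluding remarks

We have shown that the confidentiality of $\ell_1$-CTA depends on which optimal solution is released. The analytic center satisfies one equation for each dimension of the optimal face. On a large block, these equations and the integrality of the original cells can determine the cells exactly. Keeping the protection levels secret does not prevent this.

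The results are theoretical, and the constants have not been optimized. They require an optimal face of large dimension, so they say nothing when the weights make the optimum unique. They also require a release close to the center. Lemma 2.2 provides this for the default step size of [10], but not for the aggressive step size also tested there. The $3\times4$ example of [10] prompted our question, but it is too small for Theorem 3.5. The theorem does not apply to tables rounded to integers.

Several questions remain. One is whether the attack extends to unknown directions, or to cells that move toward an infinite bound. Another is whether its running time can be made polynomial in $\log N$, perhaps by lattice reduction. A computational study would also be needed to learn how small a table can be reconstructed in practice.

## REFERENCES

1. Y. Q. Bai, M. El Ghami, and C. Roos. A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.*, 15(1):101–128, 2004.
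2. R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35(4):855–881, 2006.
3. J. Castro. Minimum-distance controlled perturbation methods for large-scale tabular data protection. *European J. Oper. Res.*, 171:39–52, 2006.
4. J. Castro. On assessing the disclosure risk of controlled adjustment methods for statistical tabular data. *Internat. J. Uncertain. Fuzziness Knowledge-Based Systems*, 20(6):921–941, 2012.
5. R. A. Dandekar and L. H. Cox. Synthetic tabular data: an alternative to complementary cell suppression. Manuscript, U.S. Energy Information Administration, 2002.
6. I. Dinur and K. Nissim. Revealing information while preserving privacy. In *Proc. 22nd ACM Symposium on Principles of Database Systems*, pages 202–210, 2003.
7. D. Gale. A theorem on flows in networks. *Pacific J. Math.*, 7:1073–1082, 1957.
8. C. C. Gonzaga and R. A. Tapia. On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set. *SIAM J. Optim.*, 7(1):47–65, 1997.
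9. D. Gusfield. A graph theoretic approach to statistical data security. *SIAM J. Comput.*, 17(3):552–571, 1988.
10. G. Lesaja, A. Oganian, T. Williams, I. Iacob, and M. Iqbal. Interior-point methods for monotone linear complementarity problems based on the new kernel function with applications to control tabular adjustment problem. *Stat. Optim. Inf. Comput.*, 13:900–921, 2025.
11. N. Megiddo. Pathways to the optimal set in linear programming. In *Progress in Mathematical Programming: Interior Point and Related Methods*, pages 131–158. Springer, New York, 1989.
12. I. Mironov. On significance of the least significant bits for differential privacy. In *Proc. ACM Conference on Computer and Communications Security*, pages 650–661, 2012.
13. C. Roos, T. Terlaky, and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. Wiley, Chichester, 1997.
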